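# Capacity of high-dimensional controlled non-linear dynamical systems: inference time as overparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural ordinary differential equation has two notions of size: the number of its parameters and the time for which it runs. We ask whether running time alone can overparametrize it, with a control that stays constant in time. We answer this question for the Gaussian neural ODEs introduced by Urbani. In the high-dimensional limit, the best correlation that the student achieves with $n$ pure-noise labels at horizon $T$ is of order $\min(1,\sqrt{T/n})$. For large $n$ it is given exactly by the ground state energy of a spherical spin glass built from dynamical mean field theory. At long horizons this value is asymptotic to $\sqrt{2\sigma q\Lambda/n}$. Here $\sigma$ is the number of parameters per dimension, $q$ is the mean square activity, and $\Lambda$ is the Lyapunov exponent accumulated up to time $T$. We deduce an all-or-nothing transition for empirical risk minimization with a noisy teacher. The proofs do not assume that the dynamics becomes stationary.

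**Contents.** 1 Introduction · 2 The model and the fitting problem · 3 Methods · 4 Capacity and learning curves · 5 Conclusions and Perspectives

## 1 Introduction

A practical test of overparametrization is to ask whether a model can fit noise [1]. The Gaussian complexity [2] makes this test quantitative: it is the best correlation that the model can reach with independent random labels. For a smooth model one expects it to be governed by the ratio of parameters to data.

Neural ODEs [3] have a second resource, their inference time. Urbani [4] proposed a solvable family of them, in which a Gaussian random vector field in dimension $d$ is steered by a control with $\sigma d$ entries. He studied online learning through dynamical mean field theory (DMFT). He also suggested that a student with a *time-dependent* control becomes overparametrized when it is given more time, since it then has more parameters.

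We ask what happens with the *static* control of his basic model: **how much noise can the student fit, as a function of how long it runs?** Each sample consists of $d$ numbers, so counting parameters suggests about $\sigma$ samples at every horizon. We show that the number grows linearly with the horizon and that chaos sets the rate.

### 1.1 Related Literature

Upper bounds on the complexity of neural ODEs are given in [5, 6, 7]. Our elementary upper bound in Theorem 1 is a covering argument of the kind used in [5]. Lower bounds that grow with the number of iterations are known for the VC dimension of recurrent networks, through specially constructed weights and inputs [8]. See [9] for recent capacity bounds for looped networks.

The closest idea is due to McGoff and Nobel [10]. For a family of dynamical systems fitted to one long time series, they show that the Gaussian mean width is positive exactly when the entropy is positive. They also show that least squares can then be inconsistent, and they point out that no quantitative relation holds at their level of generality. To our knowledge, neither the growth of the complexity with the horizon nor its constant was known for a random neural ODE.

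The mean field Lyapunov exponent goes back to [11]. The stationary chaotic states of the present vector fields were studied with physics methods in [12, 13]. Rigorous mean field limits on bounded time intervals go back to [14]. Exponential stretching with depth in random networks was studied in [15], and spin glass models of network losses in [16].

We borrow four tools: Gaussian conditioning [17], the representation of Goursat equations by path signatures [18], the idea of Haagerup's inequality [19], and the ground state formula for spherical spin glasses [20, 21].

### 1.2 Contribution

- We determine the order of the complexity for **every** sample size and every long horizon. The student reaches order-one correlation with the noise on a number of samples proportional to $T$.
- We compute the complexity exactly for large sample sizes, at every horizon, and identify its long-time constant with the accumulated Lyapunov exponent.
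- We locate a sharp transition in the test loss of the empirical risk minimizer.

The lower bound has the sharp constant as soon as $n/T$ is large. The matching upper bound is proved only when $n\to\infty$ before $T\to\infty$.

The main difficulty is to separate $e^{cdT}$ students with only $O(T)$ samples. This needs a failure probability $e^{-cd}$ per sample, with $c$ independent of $T$. Lipschitz concentration only gives a rate that is exponentially small in $T$. We obtain a uniform rate by projecting one trajectory on the span of the other. The projection obeys a matrix inequality that survives large deviations.

## 2 The model and the fitting problem

### 2.1 The Student

We use the noiseless model of [4], rescaled so that vectors have norm of order one. The control $\theta$ lies on the unit sphere $\mathbb S\subset\mathbb R^N$, with $N/d\to\sigma\in(0,\infty)$. The output $y_T(x,\theta)\in\mathbb R^d$ is the solution at time $T$ of
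$$\dot y=-\hat\mu(|y|^2)\,y+r(y,\theta),\qquad y(0)=x .$$
The field $r$ is centered Gaussian, with
$$\mathbb E\,r_i(x,\theta)r_j(x',\theta')=\frac{\delta_{ij}}d\,G(\langle x,x'\rangle,\langle\theta,\theta'\rangle),\qquad G(u,m)=\sum_{k\ge1,\;l\ge0}g_{kl}u^km^l .$$
Write $g(u)=G(u,1)=\sum_k\gamma_ku^k$. We assume:

**(A1)** $G$ is a polynomial with $g_{kl}\ge0$. It depends on $m$ and has degree $p\ge2$ in $u$.

**(A2)** $\hat\mu\in C^1[0,\infty)$, and $\hat\mu(z)/z^{(p-1)/2}\to\infty$ as $z\to\infty$.

### 2.2 The dataset and the training objective

The inputs $x_1,\dots,x_n$ are uniform on the unit sphere of $\mathbb R^d$. The noise vectors $\zeta_1,\dots,\zeta_n$ have law $\mathcal N(0,I_d/d)$. All of these are independent of each other and of $r$. With $y_\alpha(\theta)=y_T(x_\alpha,\theta)$, the capacity to fit noise is
$$\mathcal F_n(T)=\max_{\theta\in\mathbb S}\frac1n\sum_{\alpha=1}^n\langle\zeta_\alpha,y_\alpha(\theta)\rangle .$$

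We also consider a fixed teacher $\theta^*\in\mathbb S$ whose outputs are observed with noise of variance $\Delta$. The training and test losses are
$$\widehat L(\theta)=\frac1{2n}\sum_\alpha\big|y_\alpha(\theta^*)+\sqrt\Delta\,\zeta_\alpha-y_\alpha(\theta)\big|^2,\qquad L(\theta)=\tfrac12\,\mathbb E_x\big|y_T(x,\theta^*)-y_T(x,\theta)\big|^2 .$$

### 2.3 High-dimensional asymptotics

As in [4], $d\to\infty$ with $n$ and $T$ fixed. "With high probability" (w.h.p.) refers to this limit. Positive constants $c,K$ depend only on $G,\hat\mu,\sigma$ and on their subscripts, and may change from line to line. Functions of kernels and matrices act entrywise.

Put $q(t)=C(t,t)$ and
$$\Gamma(t)=\exp\int_0^t\hat\mu(q(s))\,ds,\qquad B(t,s)=\frac1{\Gamma(t)\Gamma(s)},\qquad \mathcal RS(t,s)=B(t,s)\int_0^t\!\!\int_0^s\frac SB .$$
The DMFT equations are
$$C=B+\mathcal R\,g(C),\qquad C_m=B+\mathcal R\,G(C_m,m),\qquad J=B+\mathcal R[g'(C)J]. \tag{2.1}$$
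They describe one trajectory, two trajectories whose controls have overlap $m$, and an infinitesimal perturbation of the input. Define
$$\Phi_T(m)=C_m(T,T),\qquad \Lambda(T)=\tfrac12\log J(T,T).$$
Thus $\Lambda(T)/T$ is the finite-time mean field Lyapunov exponent.

These Volterra equations have unique local solutions. By Picard iteration and the Schur product theorem, $C$ is nonnegative and positive semidefinite (PSD). It is therefore the covariance of $\dot x=-\hat\mu(q)x+\xi$, where $\xi$ has covariance $g(C)$ and is independent of $x(0)$. Hence
$$\dot q\le-2\hat\mu(q)q+2\sqrt{q\,g(q)} .$$
By (A2), $C$ is global and bounded.

The Picard iterates of $C_m$ are polynomials in $m$ with nonnegative, increasing coefficients. So $\Phi_T$ is a power series with nonnegative coefficients, and $\Phi_T(1)=q(T)$. By continuous dependence on $m$, the series converges slightly beyond $m=1$.

Our last assumption is that the activity does not die out:

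**(A3)** $\inf_t q(t)>0$.

In Sec. 3.4 we show that (A3) holds whenever $\hat\mu(0)<\sqrt{\gamma_1}$. In particular, the example simulated in [4] satisfies (A1)–(A3).

Finally, let
$$\mathsf E(\Phi)=\frac12\inf_\psi\Big\{\Phi'(0)\psi(0)+\int_0^1\Big(\Phi''\psi+\frac1\psi\Big)\Big\}, \tag{2.2}$$
where $\psi\ge0$ is continuous, nonincreasing and concave on $[0,1]$. Let $\Phi$ be a power series with nonnegative coefficients that converges beyond $1$. Then the expected maximum of the centered Gaussian process on $\mathbb S$ with covariance $\Phi(\langle\theta,\theta'\rangle)/N$ tends to $\mathsf E(\Phi)$; see [20, Eq. (1.2.3)] and [21]. The linear term of $\Phi$ acts as an external field, and the constant term does not contribute.

### 2.4 Results

Assume (A1)–(A3).

**Theorem 1 (all sample sizes).** *For large $T$ we have $cT\le\Lambda(T)\le KT$. For every $\delta\in(0,1)$ there are $T_\delta,c_\delta>0$ such that, for all $T\ge T_\delta$ and all $n\ge1$, w.h.p.*
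$$\min\Big\{(1-\delta)\frac{2\sigma q(T)\Lambda(T)}n,\;c_\delta\Big\}^{1/2}\le\mathcal F_n(T)\le K\min\Big\{\frac Tn,\;1\Big\}^{1/2}.$$

**Theorem 2 (the exact constant).**

*(a) For all $T,\delta>0$ and $n\ge n_0(T,\delta)$, w.h.p. $\;|\sqrt n\,\mathcal F_n(T)-\sqrt\sigma\,\mathsf E(\Phi_T)|\le\delta$.*

*(b) As $T\to\infty$, $\;\mathsf E(\Phi_T)^2=(1+o(1))\,2q(T)\Lambda(T)$.*

**Theorem 3 (all or nothing).** *Put $n_c=2\sigma\Delta\,\Lambda(T)/q(T)$. Let $\delta\in(0,1)$, $T\ge T_\delta$, $n\ge n_0(T,\delta)$ and $\Delta>0$. Then w.h.p. every minimizer $\hat\theta$ of $\widehat L$ on $\mathbb S$ satisfies*
$$L(\hat\theta)\le\delta\quad\text{if }n\ge(1+\delta)n_c,\qquad\qquad |L(\hat\theta)-q(T)|\le\delta\quad\text{if }n\le(1-\delta)n_c .$$

The value $q(T)$ is the loss of a student whose output is orthogonal to the teacher's. Since $n\ge n_0$, the transition is established at large noise variance.

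## 3 Methods

Secs. 3.1 and 3.2 reduce the random flow to deterministic equations. Secs. 3.3 and 3.4 analyze these equations at long times. Standard Gaussian inequalities are used as stated in [22].

### 3.1 Derivation of the DMFT equations, uniformly in the control

Write $r=W\varphi$, where
$$\varphi(x,\theta)=\bigoplus_{k,l}\sqrt{g_{kl}}\;x^{\otimes k}\otimes\theta^{\otimes l}$$
and $W$ has independent $\mathcal N(0,1/d)$ entries. Let $\Omega$ be the event that each block of $W$, viewed as a multilinear form, is bounded by $K$ on unit vectors. By a net argument, $\Omega$ holds w.h.p. On $\Omega$, (A2) confines all trajectories with $|x|\le2$ to a ball of radius $K$. Consequently $y_T$ is $e^{K(1+T)}$-Lipschitz in $(x,\theta)$.

Extend $W$ by independent Gaussian columns to extra orthonormal vectors $e_1,\dots,e_n$, and realize $x_\alpha=We_\alpha/|We_\alpha|$. Run the Euler scheme from $We_\alpha$, with $M$ steps of size $h=T/M$. Its iterates are
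$$y^j=Wf^j,\qquad f^j=a_je_\alpha+\sum_{i<j}A_{ji}\,\varphi(y^i,\theta), \tag{3.1}$$
where
$$a_j=\prod_{i<j}\big(1-h\hat\mu(|y^i|^2)\big),\qquad A_{ji}=h\prod_{i<i'<j}\big(1-h\hat\mu(|y^{i'}|^2)\big),$$
and $A_{ji}=0$ for $i\ge j$. For small $h$, the usual error estimate gives, w.h.p.,
$$\max_{\alpha,\theta}|y^M_\alpha(\theta)-y_\alpha(\theta)|\le he^{K(1+T)}+o(1). \tag{3.2}$$

The discretized DMFT equations are
$$C^h_m=\bar a\bar a^\top+\bar A\,G(C^h_m,m)\,\bar A^\top,\qquad C^h=C^h_1,$$
where $\bar a,\bar A$ are built from $C^h_{jj}$ in place of $|y^j|^2$. They are Riemann sums for (2.1). By Gronwall's inequality, their solutions converge as $h\to0$, uniformly in $|m|\le1$.

**Revealing the disorder.** Fix two controls $\theta,\theta'$. Compute their Euler trajectories one sample after another. Each sample requires $2M+1$ evaluations of $W$, at vectors determined by the earlier evaluations.

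Apply Gram–Schmidt to these vectors. If one of them lies in the span of its predecessors, substitute a new spare vector, orthogonal to all features and all $e_\alpha$, with its own Gaussian column. Each orthonormal vector so produced is determined by the images of the previous ones. Their images therefore form a $d\times n(2M+1)$ matrix $Z$ with independent $\mathcal N(0,1/d)$ entries.

Bernstein's inequality, applied on a net of symmetric matrices of unit Frobenius norm, gives
$$\mathbb P\big(\|Z^\top Z-I\|_F>\beta\big)\le K_{n,M}\,e^{-cd\min(\beta,\beta^2)}, \tag{3.3}$$
with $c$ an absolute constant.

**Lemma 4.** *Let $\widehat\Phi(\theta,\theta')=\frac1n\sum_\alpha\langle y_\alpha(\theta),y_\alpha(\theta')\rangle$. For $n\ge n_0(T,\varepsilon)$, w.h.p.*
$$\sup_{\theta,\theta'}\big|\widehat\Phi(\theta,\theta')-\Phi_T(\langle\theta,\theta'\rangle)\big|\le\varepsilon .$$

*Proof.* Fix $\theta,\theta'$ with overlap $m$. Let $\mathcal C$ be the Gram matrix of all their Euler iterates. Let $\bar{\mathcal C}$ be block diagonal in the samples, with blocks $\left(\begin{smallmatrix}C^h&C^h_m\\C^h_m&C^h\end{smallmatrix}\right)$. We claim that
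$$\|Z^\top Z-I\|_F\le\beta\quad\Longrightarrow\quad\|\mathcal C-\bar{\mathcal C}\|_F\le\omega(\beta). \tag{3.4}$$
Here $\omega$ depends on $T,h$ but not on $n,d,\theta,\theta'$, and $\omega(\beta)\to0$ as $\beta\to0$.

The claim is clear at step $0$. Suppose that it holds up to step $j$, with bound $\omega_j$. Let $\mathcal D$ be the Gram matrix of the vectors $f$ in (3.1), up to step $j+1$. Its diagonal sample blocks are locally Lipschitz functions of the corresponding earlier blocks of $\mathcal C$. Since $G(0,\cdot)=0$, each off-diagonal block is bounded by a multiple of the corresponding earlier block of $\mathcal C$.

Thus $\|\mathcal D-\bar{\mathcal C}\|_F\le K'\omega_j$, where $K'$ depends only on $T$, $h$ and a bound on $\omega_j$. In particular, $\|\mathcal D\|_{\rm op}$ is bounded independently of $n$. The inequality $\|\mathcal C-\mathcal D\|_F\le\beta\|\mathcal D\|_{\rm op}$ completes the induction.

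By (3.4) and Cauchy–Schwarz, the Euler version of $\widehat\Phi(\theta,\theta')$ is within $\omega(\beta)/\sqrt n$ of $(C^h_m)_{MM}$. Take $\beta=K\log(3/\eta)$. By (3.3), this bound holds w.h.p. for all pairs in an $\eta$-net of $\mathbb S$. Now use (3.2) and the Lipschitz continuity of $\widehat\Phi$ and $\Phi_T$. Choose $\eta,h$ small and then $n$ large. ∎

Call $\theta$ **typical** if each of its $n$ Euler trajectories has Gram matrix within $\omega(d^{-1/4})$ of $C^h$. By (3.3) and (3.4), each fixed $\theta$ is typical with probability $1-o(1)$, uniformly in $\theta$.

### 3.2 Two students: a rate independent of the horizon

For $\epsilon\in(0,\frac12]$ and $\nu\in[0,1]$, put
$$g_\nu(P,Q)=\sum_{k,l}g_{kl}\big[\nu^lP^k+(1-\nu^l)Q^k\big].$$
Define kernels $Q,P$ by
$$Q=\epsilon C+(1-\epsilon)\,\mathcal R\,g(Q),\qquad P=\epsilon C+(1-\epsilon)\big[B+\mathcal R\,g_\nu(P,Q)\big]. \tag{3.5}$$
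Picard iteration from zero shows that $0\le Q\le P\le C$, both pointwise and in the PSD order $\preceq$.

**Lemma 5.** *Fix $\theta,\theta'$ and set $\nu=\langle\theta,\theta'\rangle^2$. For large $d$, the following holds with probability at least $1-2^ne^{-\delta n\epsilon^2d/9}$. If $\theta$ is typical, then all but at most $\delta n$ samples satisfy*
$$\langle y^M_\alpha(\theta),y^M_\alpha(\theta')\rangle^2\le|y^M_\alpha(\theta')|^2\,\big(P(T,T)+o(1)\big).$$
*The error term vanishes as $d\to\infty$ and then $h\to0$, uniformly in $\theta,\theta'$.*

*Proof.* Let $E$ be the span of the Gram–Schmidt vectors of the samples before $\alpha$. Let $F$ be the span of those of sample $\alpha$. Conditionally on the past, $W|_F$ followed by projection on $(WE)^\perp$ is a Gaussian matrix with $d-O(1)$ rows and $2M+1$ columns.

Call $\alpha$ *good* if the least singular value of this matrix is at least $\sqrt{1-\epsilon}$. That singular value is below $1-\tau-o(1)$ with probability at most $e^{-d\tau^2/2}$. So $\alpha$ is bad with conditional probability at most $e^{-\epsilon^2d/9}$. A union bound over subsets of samples shows that, with the stated probability, at most $\delta n$ samples are bad.

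Fix a good sample. For all $E\subset E'\subset E\oplus F$ and $f\in E\oplus F$,
$$\operatorname{dist}(Wf,WE')^2\ge(1-\epsilon)\operatorname{dist}(f,E')^2. \tag{3.6}$$
We use this for $E$ itself and for
$$E'=E+\operatorname{span}\big\{e_\alpha,\ \varphi(y^j_\alpha(\theta'),\theta'):j<M\big\}.$$
The space $U=WE$ contains all earlier trajectories. The space $U'=WE'$ also contains the trajectory of $\theta'$ on sample $\alpha$. Let $\hat C$ be the Gram matrix of $(y^j_\alpha(\theta))_j$. Let $\hat Q$ and $\hat P$ be the Gram matrices of its projections on $U$ and $U'$.

In the block $(k,l)$ of feature space, the components of vectors of $E$ lie in $U^{\otimes k}\otimes(\mathbb R^N)^{\otimes l}$. Those of vectors of $E'$ lie in
$$\big(U'^{\otimes k}\otimes\theta'^{\otimes l}\big)\ \oplus\ \big(U^{\otimes k}\otimes(\theta'^{\otimes l})^\perp\big).$$
Project the features $\varphi(y^j_\alpha(\theta),\theta)$ on these two larger spaces, block by block. The resulting Gram matrices are $g(\hat Q)$ and $g_\nu(\hat P,\hat Q)$. Moreover $e_\alpha\perp E$. Applying (3.6) to all linear combinations of the $f^j$ in (3.1) therefore gives
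$$\hat C-\hat Q\succeq(1-\epsilon)\big[aa^\top+A\big(g(\hat C)-g(\hat Q)\big)A^\top\big],$$
$$\hat C-\hat P\succeq(1-\epsilon)\,A\big(g(\hat C)-g_\nu(\hat P,\hat Q)\big)A^\top .$$

If $\theta$ is typical, we may replace $\hat C,a,A$ by $C^h,\bar a,\bar A$, at a deterministic cost $o(1)I$. Using the equation for $C^h$, we get
$$\hat Q\preceq\epsilon C^h+(1-\epsilon)\,\bar Ag(\hat Q)\bar A^\top+o(1)I,$$
$$\hat P\preceq\epsilon C^h+(1-\epsilon)\big[\bar a\bar a^\top+\bar Ag_\nu(\hat P,\hat Q)\bar A^\top\big]+o(1)I .$$
By the Schur product theorem, the right-hand sides define a monotone map on pairs of PSD matrices. Since $\bar A$ is strictly lower triangular, $M+1$ iterations of this map reach its unique fixed point from any starting pair. So $(\hat Q,\hat P)$ is dominated by that fixed point. The fixed point converges to the solution of (3.5) as $d\to\infty$ and then $h\to0$.

Since $y^M_\alpha(\theta')\in U'$, Cauchy–Schwarz concludes the proof. ∎

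The proof uses no information about the trajectory of $\theta'$. In particular it needs no stability of the DMFT solution.

### 3.3 Propagators

Order the plane coordinatewise. For a bounded kernel $V\ge0$ and $z'\le z$, let
$$\Pi_V(z',z)=\sum_{j\ge0}\ \int_{z'<z_1<\dots<z_j<z}\ \prod_{i=1}^jV(z_i),\qquad \pi_V(a,b)=\Pi_V\big((a,a),(b,b)\big).$$
The function $\Pi_V(z',\cdot)$ solves $\Pi=1+\iint V\Pi$. For a constant $\gamma$, $\Pi_\gamma(0,(t,s))=I_0(2\sqrt{\gamma ts})$, where the Bessel function satisfies $ce^x/\sqrt{1+x}\le I_0(x)\le e^x$. Concatenating chains gives
$$\Pi_V(z'',z')\,\Pi_V(z',z)\le\Pi_V(z'',z). \tag{3.7}$$
For PSD kernels this inequality can nearly be reversed along the diagonal.

**Lemma 6.** *Let $V$ be a continuous PSD kernel with $0\le V\le K$. Let $V'\ge0$ be bounded.*

1. *For $a\le t\le b$, $\;\pi_V(a,b)\le K(1+b-t)\,\pi_V(a,t)\,\pi_V(t,b)$.*
2. *For each $\kappa>0$ there is $\eta>0$ such that $V'\ge V-\eta$ on $[a,b]^2$ implies $\pi_{V'}(a,b)\ge c_\kappa e^{-\kappa(b-a)}\pi_V(a,b)$.*
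3. *If $\rho\in(0,1]$ and $V'\ge V+\rho\mathbf 1_{|t-s|\le\rho}$ on $[a,b]^2$, then $\pi_{V'}(a,b)\ge c_\rho e^{c_\rho(b-a)}\pi_V(a,b)$.*

*Proof.* (1) Write $V(t,s)=\langle v(t),v(s)\rangle$ in a Hilbert space, and put
$$S_j(a,b)=\int_{a<t_1<\dots<t_j<b}v(t_1)\otimes\dots\otimes v(t_j).$$
Then $\pi_V(a,b)=\sum_j|S_j(a,b)|^2$ and $S_j(a,b)=\sum_iS_{j-i}(a,t)\otimes S_i(t,b)$. Young's convolution inequality gives
$$\pi_V(a,b)\le\pi_V(a,t)\Big(\sum_i|S_i(t,b)|\Big)^2 .$$
We have $|S_i(t,b)|\le(K(b-t))^i/i!$. So the terms with $i>2eK(b-t)$ sum to at most $1\le\pi_V(t,b)^{1/2}$. Apply Cauchy–Schwarz to the remaining terms.

(2) Choose $\ell$ with $2K(1+\ell)\le e^{\kappa\ell}$. For small $\eta$, we have $\pi_{V'}\ge\pi_V/2$ on all subintervals of length at most $\ell$. Cut $[a,b]$ into at most $1+(b-a)/\ell$ such intervals. Apply (1) to $V$ and (3.7) to $V'$.

(3) Let $\varrho(t)=\pi_{V'}(a,t)/\pi_V(a,t)\ge1$. Duhamel's formula reads
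$$\pi_{V'}(a,b)=\pi_V(a,b)+\iint_{[a,b]^2}\Pi_{V'}((a,a),z)\,(V'-V)(z)\,\Pi_V(z,(b,b))\,dz .$$
Keep only $z=(t,s)$ with $t\le b-1$ and $t\le s\le t+\rho$. There the two propagators are at least $\pi_{V'}(a,t)$ and $\pi_V(t+1,b)$. Applying (1) twice gives $\pi_V(a,b)\le K(b-t)\,\pi_V(a,t)\,\pi_V(t+1,b)$. Hence, for some $c_1=c_1(\rho)>0$,
$$\varrho(b)\ge c_1\int_a^{b-1}\frac{\varrho(t)}{b-t}\,dt .$$
The same holds for every smaller endpoint. Choose $\ell$ with $c_1\log\ell\ge2$. By induction, $\varrho(t)\ge2^j$ for $t\ge a+j\ell$. ∎

### 3.4 Long-time structure of the DMFT equations

Consider a kernel $X=x_0B+\mathcal RS$ with $x_0,S\ge0$. The ratio $X/B$ increases in each variable, and $\hat\mu(q)$ is bounded. Therefore
$$X(t,s)\ge e^{-K(t-t'+s-s')}X(t',s')\qquad\text{for }t'\le t,\ s'\le s. \tag{3.8}$$
If moreover $S\ge VX$ with $V\ge0$, then iterating on $[a,b]^2$ gives
$$X(b,b)\ge X(a,a)\,\frac{\Gamma(a)^2}{\Gamma(b)^2}\,\pi_V(a,b). \tag{3.9}$$

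**A sufficient condition for (A3).** Suppose that $\hat\mu(0)<\sqrt{\gamma_1}$. Choose $\eta\in(0,1)$ with $\hat\mu\le\sqrt{\gamma_1}-\eta$ on $[0,\eta]$. If $q(b)<\eta$, let $a$ be the last earlier time at which $q=\eta$. Then (3.9) gives
$$q(b)\ge\eta\,e^{-2(\sqrt{\gamma_1}-\eta)(b-a)}I_0\big(2\sqrt{\gamma_1}(b-a)\big)\ge c .$$

**Growth rates.** Let $V_0=\sum_k\gamma_kC^{k-1}$. This is a PSD kernel, and $g(C)=V_0C$. Thus
$$q(t)=\frac{\pi_{V_0}(0,t)}{\Gamma(t)^2},\qquad e^{2\Lambda(t)}=\frac{\pi_{g'(C)}(0,t)}{\Gamma(t)^2}.$$
By (A3) and (3.8), $C\ge c$ on $|t-s|\le1$. Both $g'(C)-V_0$ and $V_0-\gamma_1$ are at least $\gamma_pC^{p-1}$, so Lemma 6(3) applies to both pairs.

The first pair gives $e^{2\Lambda(T)}\ge ce^{cT}q(T)$. The bound $\Lambda(T)\le KT$ follows from the boundedness of $g'(C)$. This proves the first assertion of Theorem 1.

The second pair, together with (3.9) for $X=C$ and $V=V_0$, gives
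$$\Gamma(b)/\Gamma(a)\ge c\,e^{(\sqrt{\gamma_1}+c)(b-a)}. \tag{3.10}$$
Finally, Lemma 6(1) and the bounds on $q$ give
$$\frac{\Gamma(a)^2}{\Gamma(b)^2}\,\pi_{V_0}(a,b)\ge\frac c{1+b-a}. \tag{3.11}$$

**Decorrelation.** Call a continuous kernel $X$ an **$\epsilon$-subsolution** if $0\le X\le C$, both pointwise and in the PSD order, and
$$X=X(0,0)B+\mathcal RS\qquad\text{with}\qquad0\le S\le\epsilon g(C)+(1-\epsilon)g(X).$$
The kernel $P$ of (3.5) is an $\epsilon$-subsolution. The kernel $C_m$, for $m\in[0,1]$, is a $0$-subsolution. The next result says that a subsolution can keep a macroscopic value at time $T$ only if it starts exponentially close to $C$.

**Proposition 7.** *For each $\delta>0$ there is $\epsilon_\delta>0$ with the following property. Let $X$ be an $\epsilon$-subsolution with $\epsilon\le\epsilon_\delta$, and suppose that $X(T,T)\ge\delta$ for some $T\ge1$. Then $D=C-X$ satisfies*
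$$D(t,t)\le K_\delta e^{-c_\delta(T-t)}\quad(t\le T),\qquad\qquad D(1,1)\le K_\delta e^{-2\Lambda(T)+\delta T}. \tag{3.12}$$

*Proof.* Write $w(t)=X(t,t)$.

*Step 1: once small, $w$ stays small.* We have $S\le\gamma_1X+KX^2+K\epsilon$. Resum the linear term by Duhamel's formula. By (3.10), its kernel obeys
$$\frac{B(t,s)}{B(t',s')}\,\Pi_{\gamma_1}\big((t',s'),(t,s)\big)\le Ke^{-c(t-t')-c(s-s')}.$$
Since $X(t,s)^2\le w(t)w(s)$, it follows that
$$w(t)\le Kw(0)e^{-2ct}+K\epsilon+K\Big(\int_0^te^{-c(t-s)}w(s)\,ds\Big)^2 .$$
Suppose that $w(t_0)\le\eta$ and $\epsilon\le\eta<1$. By (3.8), for $s\le t_0$,
$$w(s)\le\min\{K,\ \eta e^{K(t_0-s)}\}\le K\eta^{c'}e^{c(t_0-s)/2},$$
with a constant $c'\in(0,1]$. Hence, for $t\ge t_0$,
$$w(t)\le K\eta^{c'}+K\max_{[t_0,t]}w^2 .$$
If $\eta=\eta(\delta)$ is small, continuity forces $w(t)\le2K\eta^{c'}<\delta$ for all $t\ge t_0$. Since $w(T)\ge\delta$, we conclude that $w>\eta$ on $[0,T]$, provided $\epsilon\le\eta$.

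*Step 2: $D$ grows exponentially.* We have $D=D(0,0)B+\mathcal R[g(C)-S]$ and $g(C)-S\ge V_1D$, where
$$V_1=(1-\epsilon)\sum_k\gamma_k\big(C^{k-1}+C^{k-2}X+\dots+X^{k-1}\big)\ge(1-\epsilon)\big(V_0+\gamma_pX^{p-1}\big).$$
By Step 1 and (3.8), $X\ge c\eta$ on the strip $|t-s|\le1$ of $[0,T]^2$. Apply Lemma 6(3) with $V=(1-\epsilon)V_0$. Its constants are uniform in $\epsilon\le\frac12$. Then apply Lemma 6(2) to compare $(1-\epsilon)V_0$ with $V_0$. For small $\epsilon$ this yields
$$\pi_{V_1}(t,T)\ge c_\delta e^{c_\delta(T-t)}\pi_{V_0}(t,T).$$
Combining this with (3.9), (3.11) and $D(T,T)\le K$ proves the first bound in (3.12).

*Step 3: the growth has the Lyapunov rate.* Since $D$ is PSD, Step 2 gives $D\le K_\delta e^{-c_\delta\ell}$ on all of $[0,T-\ell]^2$. Also $V_1\ge g'(C)-K\epsilon-KD$. Take $\ell=\ell(\delta)$ large and $\epsilon$ small. Lemma 6(2) and then Lemma 6(1) give
$$\pi_{V_1}(1,T-\ell)\ge c_\delta e^{-\delta T/2}\,\pi_{g'(C)}(1,T-\ell)\ge\frac{c_\delta e^{-\delta T/2}}{1+T}\,\pi_{g'(C)}(0,T).$$
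By (3.9),
$$K\ge D(T-\ell,T-\ell)\ge c_\delta\,D(1,1)\,e^{2\Lambda(T)-\delta T}.$$
This is the second bound. For $T\le\ell+1$ it holds after enlarging $K_\delta$. ∎

**Corollary 8.** *For each $\delta>0$ there are $\epsilon\in(0,\frac12]$ and $T_\delta$ such that the following holds for $T\ge T_\delta$. Put $\rho_T=e^{-\Lambda(T)+\delta T}$ and $\nu=m^2$. Then*
$$1-m^2\ge\rho_T^2\quad\Longrightarrow\quad P(T,T)<\delta\ \text{ and }\ |\Phi_T(m)|<\delta .$$

*Proof.* Choose $g_{kl}>0$ with $l\ge1$. By (3.5), $C-Q\ge(1-\epsilon)B$. So on $[0,1]^2$,
$$g(C)-g_\nu(P,Q)\ge g_{kl}(1-\nu)(C^k-Q^k)\ge c(1-m^2).$$
Thus $(C-P)(1,1)\ge c(1-m^2)$. In the same way, $(C-C_{|m|})(1,1)\ge c(1-m^2)$. For large $T$, both lower bounds contradict the second inequality in (3.12). Hence $P(T,T)<\delta$ and $|\Phi_T(m)|\le\Phi_T(|m|)<\delta$. ∎

We also need a bound in the other direction. The derivative of $C_m$ at $m=1$ solves the linear equation with potential $g'(C)$ and source $\partial_2G(C,1)\le KC\le KJ$. Duhamel's formula and (3.7) give
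$$\Phi_T'(1)\le KT^2e^{2\Lambda(T)}. \tag{3.13}$$

## 4 Capacity and learning curves

Write $q=q(T)$ and $\Lambda=\Lambda(T)$ in Secs. 4.1–4.3. Let
$$\widehat H(\theta)=\frac1{\sqrt n}\sum_\alpha\langle\zeta_\alpha,y_\alpha(\theta)\rangle,\qquad\text{so that}\qquad\sqrt n\,\mathcal F_n(T)=\max_{\mathbb S}\widehat H .$$
Given $r$ and the inputs, $\widehat H$ is a Gaussian process with covariance $\widehat\Phi/d$. On $\Omega$ its variance is at most $K/d$. Its supremum over any given set is therefore w.h.p. within $o(1)$ of its conditional mean.

We use the following case of Dudley's inequality. Suppose that a centered Gaussian process is indexed by a subset of a ball of radius $\rho$ in $\mathbb R^N$, and that its canonical metric is at most $d^{-1/2}\min\{K,\mathsf L|\theta-\theta'|\}$. Then
$$\mathbb E\sup\le K\sqrt{\log(2+\mathsf L\rho)}. \tag{4.1}$$

### 4.1 All sample sizes: proof of Theorem 1

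The upper bound follows from (4.1) with $\mathsf L=e^{K(1+T)}$, and from $|y_\alpha(\theta)|\le K$.

For the lower bound, fix a small $\delta$ and take $\epsilon,\rho_T$ from Corollary 8. For large $T$ we have $\rho_T<1$. Take a maximal subset of $\mathbb S$ whose distinct points satisfy $1-\langle\theta,\theta'\rangle^2\ge\rho_T^2$. A double cap $\{\theta':1-\langle\theta,\theta'\rangle^2<\rho_T^2\}$ has normalized measure at most $\rho_T^{N-1}$. So the subset has at least $\rho_T^{-(N-1)}$ points. Extract from it a deterministic set $\Theta$ with
$$|\Theta|=\big\lceil e^{(N-1)\kappa}\big\rceil,\qquad\kappa=\min\Big\{\Lambda-\delta T,\ \frac{\delta\epsilon^2n}{20\sigma}\Big\}.$$

Then $|\Theta|^2\,2^ne^{-\delta n\epsilon^2d/9}\to0$. Hence the conclusion of Lemma 5 holds w.h.p. for all pairs in $\Theta$. By Markov's inequality, w.h.p. at least half of the points of $\Theta$ are typical.

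Choose $h$ small. For distinct typical $\theta,\theta'\in\Theta$, Lemma 5, Corollary 8 and (3.2) give
$$\frac1n\sum_\alpha|y_\alpha(\theta)-y_\alpha(\theta')|^2\ge2\big(q-K\sqrt\delta\big).$$
Use the Sudakov–Fernique inequality to compare $\widehat H$ on these points with independent Gaussians of variance $(q-K\sqrt\delta)/d$. W.h.p.,
$$\max\widehat H\ge\sqrt{2\sigma\kappa\,(q-K\sqrt\delta)}-o(1).$$
Since $q\ge c$ and $\Lambda\ge cT$, the theorem follows after renaming $\delta$. ∎

### 4.2 The exact constant: proof of Theorem 2

(a) Let $H$ be the centered Gaussian process on $\mathbb S$ with covariance $\Phi_T(\langle\theta,\theta'\rangle)/d$. Its canonical metric is at most
$$d^{-1/2}\min\big\{K,\ \Phi_T'(1)^{1/2}|\theta-\theta'|\big\}.$$
We claim that, for any deterministic nonempty $\mathcal A\subset\mathbb S$ and $n\ge n_0(T,\delta)$, w.h.p.
$$\Big|\sup_{\mathcal A}\widehat H-\mathbb E\sup_{\mathcal A}H\Big|\le\delta. \tag{4.2}$$

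By Dudley's inequality, replacing $\mathcal A$ by an $\eta$-net changes either expected supremum by at most $K_T\,\eta\sqrt{\log(3/\eta)}$. On the net we use Chatterjee's inequality [23]. It states that if the increment variances of two centered Gaussian vectors of length $k$ differ by at most $\gamma$, then their expected maxima differ by at most $\sqrt{\gamma\log k}$.

By Lemma 4 we may take $\gamma=4\varepsilon/d$ and $k\le(3/\eta)^N$. Choosing $\eta$ and then $\varepsilon$ small proves (4.2). For $\mathcal A=\mathbb S$ we have $\mathbb E\max H\to\sqrt\sigma\,\mathsf E(\Phi_T)$, which gives (a).

(b) The lower bound follows from (a) and Theorem 1, with $n$ large. For the upper bound, insert $\psi(m)=b(1+\tau-m)$ in (2.2), integrate by parts, and optimize over $b$. This gives
$$\mathsf E(\Phi_T)^2\le\big(q+\tau\Phi_T'(1)\big)\log(1+1/\tau). \tag{4.3}$$
Take $\tau=T^{-3}e^{-2\Lambda}$. By (3.13), the right-hand side is $2q\Lambda+O(\log T)$. ∎

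**Remark.** Non-linearity of $r$ in the state is necessary. If $p=1$, the proofs of (a), (3.13) and (4.3) still apply, but now $J=C$ is bounded. Taking $\tau=T^{-2}$ gives $\mathsf E(\Phi_T)^2=O(\log T)$.

### 4.3 Empirical risk minimization: proof of Theorem 3

Fix $\delta'$ much smaller than $\delta^2$. Put $m=\langle\theta,\theta^*\rangle$, $H_*=\sqrt{2\sigma q\Lambda}$ and $\varrho=\sqrt{n_c/n}$.

Average Lemma 4 over the inputs, on $\Omega$, using Jensen's inequality. This shows that $L(\theta)-q+\Phi_T(m)\to0$ in probability, uniformly in $\theta$. Now expand the square in $\widehat L$. Since $\widehat H(\theta^*)\to0$, Lemma 4 gives, w.h.p. and uniformly in $\theta$,
$$\widehat L(\theta)-\widehat L(\theta^*)=L(\theta)-q\varrho\,\frac{\widehat H(\theta)}{H_*}+O(\delta'). \tag{4.4}$$

Let $\mathcal N=\{\theta:1-m^2<\rho_T^2\}$, with $\rho_T$ from Corollary 8 for $\delta'$. For large $T$ and then large $n$, three facts hold w.h.p.

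- Outside $\mathcal N$, $L(\theta)=q+O(\delta')$, by Corollary 8.
- $\sup_{\mathcal N}\widehat H\le K\sqrt{\delta'}\,H_*$. Indeed $\mathcal N$ consists of two caps of radius at most $2\rho_T$, and $\Phi_T'(1)^{1/2}\rho_T\le KTe^{\delta'T}$ by (3.13). Apply (4.1) and (4.2) to each cap.
- $\max_{\mathbb S}\widehat H=(1+O(\delta'))H_*$, by Theorem 2. This maximum is therefore attained outside $\mathcal N$.

So on $\mathcal N$ the excess loss (4.4) is at least $L(\theta)-K\sqrt{\delta'}(1+\varrho)$. Outside $\mathcal N$ its minimum is $q(1-\varrho)+O(\delta'(1+\varrho))$.

If $n\ge(1+\delta)n_c$, the minimum outside $\mathcal N$ is positive. Since $\theta^*$ has zero excess loss, every minimizer lies in $\mathcal N$ and satisfies $L(\hat\theta)\le K\sqrt{\delta'}$.

If $n\le(1-\delta)n_c$, the minimum outside $\mathcal N$ is at most $-c\delta\varrho$. This is below every value on $\mathcal N$. Every minimizer then lies outside $\mathcal N$ and satisfies $L(\hat\theta)=q+O(\delta')$. ∎

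### 4.4 A specific simple setting

When the activity converges, the constant is given by the Schrödinger problem familiar from [11].

**Proposition 9.** *Suppose that $q(t)\to q_\infty$, and let $\mu=\hat\mu(q_\infty)$. Then $C(t+\tau,t)\to\chi(\tau)$, where $\chi$ is even and*
$$\chi''=\mu^2\chi-g(\chi),\qquad\chi(0)=q_\infty,\qquad\chi(\infty)=0 .$$
*Moreover $\Lambda(T)/T\to\lambda=\sqrt{E_0}-\mu$, where $E_0$ is the top eigenvalue of $\partial_\tau^2+g'(\chi)$.*

*Proof.* The effective process of Sec. 2.3 has a bounded, Lipschitz derivative in $L^2$. So the diagonal translates of $C$ are precompact in $C^1_{\rm loc}$. Any limit solves $(\partial_t+\mu)(\partial_s+\mu)C=g(C)$. On the diagonal it equals $q_\infty$ and, by symmetry, has zero gradient. This Cauchy problem for a wave equation has at most one bounded solution. The limit is therefore unique and translation invariant, which gives the equation for $\chi$.

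For small $\delta$ and large $t$, Corollary 8 and continuity provide $m\in[0,1]$ with $C_m(t,t)=\delta$. Apply Cauchy–Schwarz to $C_m$ and to $C-C_m$, and use (3.12). For $s\le t$ this gives
$$C(t,s)\le K\sqrt\delta+K_\delta e^{-c_\delta(t-s)}.$$
Hence $\chi(\infty)=0$.

Let $V=g'(\chi(t-s))$. The potential $g'(\chi)$ is at least its limit $\gamma_1$, and exceeds it near the origin. In one dimension this yields a positive eigenfunction $v$ with eigenvalue $E_0>\gamma_1$. The function $u=e^{\sqrt{E_0}(t+s)}v(t-s)$ satisfies $u(z)=\iint_{z'\le z}Vu$. As in (3.9), this gives $\pi_V(0,\ell)\le e^{2\sqrt{E_0}\,\ell}$.

Conversely, let $v_R\ge0$ be the top Dirichlet eigenfunction on $[-R,R]$, with eigenvalue $E_R\to E_0$. For $\ell>R$, put
$$w(\ell)=\int\Pi_V\big(0,(\ell+\tfrac\tau2,\ell-\tfrac\tau2)\big)\,v_R(\tau)\,d\tau .$$
Then $w'\ge0$, $w''\ge4E_Rw$, and $w(\ell)\le K_R\,\pi_V(0,\ell+R)$. Thus $\ell^{-1}\log\pi_V(0,\ell)\to2\sqrt{E_0}$.

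Finally, cut $[0,T]$ into blocks of length $\ell$. On late blocks, $\pi_{g'(C)}$ converges to $\pi_V(0,\ell)$. Apply (3.7) and Lemma 6(1), and let $T\to\infty$ and then $\ell\to\infty$. ∎

The example of [4] has $G(u,m)=g_1um+\frac{g_2}2u^2$ and $\hat\mu(z)=z$. Theorems 1–3 hold for all $g_1,g_2>0$. If $q(t)$ converges, then $\chi=q_\infty\operatorname{sech}^2(\kappa\tau/2)$ and $v=\operatorname{sech}^3(\kappa\tau/2)$, with $\kappa^2=g_2q_\infty/3$. This gives
$$q_\infty=\frac{g_2}6+\sqrt{g_1+\frac{g_2^2}{36}},\qquad\lambda=\sqrt{g_1+\tfrac34g_2q_\infty}-q_\infty. \tag{4.5}$$
For the values $g_1=g_2=0.8$ used in [4], $2q_\infty\lambda\approx0.32$. We have not proved that $q(t)$ converges when $g_1>0$, so this numerical value is conditional.

Convergence can be proved for fields that are purely quadratic in the state. Take any $G$ satisfying (A1) with $g(u)=g_2u^2/2$, and $\hat\mu(z)=z$. Put $\tau(t)=\int_0^t\Gamma^{-1}$. Then $C/B=U(\sqrt{\tau(t)\tau(s)})$, where
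$$(\rho U')'=2g_2\,\rho\,U^2,\qquad U(0)=1,\quad U'(0)=0 .$$
Since $U'/\rho\le g_2U^2$, we have $U''\ge g_2U^2$. So $U$ blows up at a finite $\rho_*$. The identity $(\rho^2U'^2)'=\frac43g_2\rho^2(U^3)'$ shows that $U'^2/U^3\to\frac43g_2$ there.

Also $\tau(t)\to\rho_*$. Otherwise $\dot\Gamma=U(\tau)/\Gamma\le K/\Gamma$, which would force $\tau\to\infty$. The equation
$$\dot q=q^{3/2}\Big(\frac{U'(\tau)}{U(\tau)^{3/2}}-2\sqrt q\Big)$$
now yields $q\to g_2/3$. Thus (A3) holds, and (4.5) applies with $g_1=0$ and $\lambda=g_2/6$. Theorem 2 becomes, with the inner limits understood as in Theorem 2(a),
$$\lim_{T\to\infty}\ \lim_{n\to\infty}\ \lim_{d\to\infty}\ \sqrt{\frac n{\sigma T}}\;\mathcal F_n(T)=\frac{g_2}3 .$$

## 5 Conclusions and Perspectives

Inference time overparametrizes a chaotic neural ODE even when no parameter is added. On large datasets, a student with $N$ static controls fits noise as well as $e^{N\Lambda(T)}$ independent predictors would. Every direction of control space contributes the full exponent $\Lambda(T)$. The same quantity fixes the number of noisy samples at which empirical risk minimization begins to generalize.

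Three questions remain open.

- For $n$ proportional to $T$ we have determined the order of $\mathcal F_n(T)$ but not its limit. We also do not know whether the sharp lower bound of Theorem 1 is attained throughout $n\gg T$.
- The convergence of $q(t)$ for general $G$ and $\hat\mu$ is unproved. Theorems 1–3 do not need it, but the closed form (4.5) does.
- Our results concern global optima. It remains to find how much of this capacity gradient-based training can reach.
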